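# Consistent Answers to First-Order Queries with Conflicting NOT NULL Constraints: The Decidability Frontier for Primary and Foreign Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a referential constraint is repaired by inserting a tuple, the missing values can often be filled with *null*. Bravo and Bertossi showed that this makes consistent query answering (CQA) decidable for first-order queries, provided that no NOT NULL constraint applies to an existentially quantified attribute. In this paper we drop that proviso, so repairs may have to invent values. We use the reflexive form of their repair order, finite repairs, one untyped domain, and equality and inequality as comparisons. To each set of constraints we attach an easily computed number, its *degree*. For degree 0, which includes the sets satisfying the proviso, CQA remains in $\Pi^p_2$ in data. For sets consisting of one primary key per relation, foreign keys to those keys, and arbitrary NOT NULL constraints, we find the exact frontier. If the degree is at most 1, CQA is in coNP for every first-order query, although repairs may be arbitrarily large. Otherwise it is undecidable for some fixed query. Finally, we show that the frontier is not computable once universal constraints are also admitted.

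## 1 Introduction

A database that violates its integrity constraints (ICs) can still be queried in a meaningful way. In [2], an answer is called *consistent* if it holds in every *repair*, i.e. in every consistent instance that differs minimally from the given one. Referential ICs make this notion hard to compute with. A dangling reference can be repaired by inserting a tuple, the values chosen for that tuple can dangle in turn, and the process need not have a bound.

In [6], consistent query answering (CQA) was shown to be undecidable for keys with arbitrary inclusion dependencies. Decision procedures were given there for unions of conjunctive queries under keys and foreign keys, with infinite repairs allowed. Further undecidability results appear in [1,7]. In [8], decidability is obtained by repairing with deletions only. In [7], insertions are allowed, and a $\Pi^p_2$ bound is obtained for conjunctive queries under weakly acyclic dependencies. In [12], first-order rewritability is characterized for self-join-free conjunctive queries under primary keys and unary foreign keys that the query itself satisfies.

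In [5], Bravo and Bertossi proposed to fill inserted tuples with the SQL null, which triggers no further references. They proved that CQA is then decidable and $\Pi^p_2$-complete for first-order queries and a broad class of ICs, cyclic ones included [5, Theorems 2 and 3]. These theorems assume that the ICs are *non-conflicting*: no NOT NULL constraint (NNC) concerns an existentially quantified attribute. For foreign keys, this means that a referenced table has no NOT NULL column outside its key. The later semantics in [3] confines repairs to the result of a chase with nulls, so it does not invent values either.

Here we determine how far the assumption can be removed. We define a number $\deg(\mathit{IC})$, which is 0 for non-conflicting sets. We call a set *key-based* if it consists of one primary key per relation, foreign keys to these keys, and any NNCs. Keys may be composite and foreign keys cyclic. In the setting of Section 2, the data complexity of CQA for first-order queries is as follows.

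| Constraints | Degree | CQA | Theorem |
|---|---|---|---|
| general ICs and NNCs | $0$ | in $\Pi^p_2$ for every query | 1 |
| key-based | $\le 1$ | in coNP for every query | 2 |
| key-based | $\ge 2$ | undecidable for some fixed query | 3 |

The last two rows are our main result, and they classify every key-based set. Degree 1 lies beyond weak acyclicity, since a single tuple can have repairs of unbounded size. Theorem 4 shows that no computable criterion can classify all the ICs of [5] in this way. The boundary resembles the one in the classical decision problem between one unary function and two unary functions or a binary one [4]. Those results do not apply directly, because repairs must be minimal and the query is fixed.

## 2 Preliminaries

We fix a relational schema and a countably infinite domain $\mathcal U$, shared by all attributes, with $\mathit{null}\in\mathcal U$. An instance is a finite set of ground atoms, also called tuples. $R[i]$ is the $i$-th attribute of $R$. As in [5], an IC is a sentence

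$$\forall\bar x\Big(\bigwedge_{i=1}^m P_i(\bar x_i)\ \to\ \exists\bar z\big(\bigvee_{j=1}^n Q_j(\bar y_j,\bar z_j)\vee\varphi\big)\Big).\tag{1}$$

Here $m\ge1$, $\bar x=\bigcup_i\bar x_i$, $\bar y_j\subseteq\bar x$, and $\bar z$ is the disjoint union of the $\bar z_j$. The formula $\varphi$ is a disjunction of built-in atoms over $\bar x$. Non-null constants may occur. Unless stated otherwise, the built-ins are $=$, $\ne$ and **false**. An NNC forbids *null* in one attribute. $\mathit{IC}$ always denotes a finite set of ICs and NNCs.

We use the notion of satisfaction of [5]. An attribute is *relevant* for an IC $\psi$ if, in some atom of $\psi$, it holds a constant or a variable that occurs at least twice in $\psi$. A universal variable is relevant if it occurs at a relevant attribute. A *trigger* of $\psi$ in $D$ is an assignment that maps the antecedent into $D$ and gives non-null values to the relevant variables. $D$ satisfies $\psi$ if every trigger makes the consequent true, with *null* treated as an ordinary constant. $D$ is *consistent* if it satisfies all of $\mathit{IC}$.

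Write $A\sqsubseteq B$ if the tuple $A$ results from $B$ by replacing zero or more values by *null*, and $A\sqsubset B$ if also $A\ne B$. Let $\Delta$ denote symmetric difference.

**Definition 1.** $D''\le_D D'$ iff for every $A\in\Delta(D,D'')\setminus\Delta(D,D')$ there is $B\in\Delta(D,D')\setminus\Delta(D,D'')$ with $A\sqsubset B$. A *repair* of $D$ is a $\le_D$-minimal consistent instance. □

This relation is antisymmetric: consider a $\sqsubseteq$-maximal atom among those lying in just one of the two differences. So a consistent $D'$ is a repair iff it is the only consistent $D''$ with $D''\le_D D'$.

Definition 1 amends [5, Definition 6] in one respect. As printed there, an atom with nulls needs a partner $B$ even when it belongs to both differences. Under $P(x)\to\exists y\,Q(x,y)$, that reading makes $\{P(a),Q(a,\mathit{null}),S(c)\}$ a repair of $\{P(a)\}$ for every $c$, contrary to [5, Proposition 1]. We exempt shared atoms, as is done in [3, Definition 5.3], but without the restriction to a chase imposed there.

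Queries are domain-independent first-order formulas and may contain constants. Their treatment of nulls is left open in [5]. We evaluate them with *null* as a constant. For fixed $\mathcal Q$ and $\mathit{IC}$, the problem $\mathit{CQA}(\mathcal Q,\mathit{IC})$ asks, given $D$ and $\bar t$, whether $\mathcal Q[\bar t]$ holds in every repair of $D$.

**Example 1.** Let $\mathit{Emp}(\mathit{Id},\mathit{Boss},\mathit{Name})$ have primary key $\mathit{Id}$, and let $\mathit{Boss}$ be a foreign key to $\mathit{Emp}$. The instance $\{\mathit{Emp}(a,b,\mathit{Ann})\}$ is repaired by deleting its tuple or by inserting $\mathit{Emp}(b,\mathit{null},\mathit{null})$. If $\mathit{Boss}$ is declared NOT NULL, this insertion is not allowed. Instead we may insert a chain $\mathit{Emp}(b,v_1,\mathit{null})$, $\mathit{Emp}(v_1,v_2,\mathit{null}),\dots$ of any length, whose last tuple points to a key already present. □

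## 3 Value Invention in Repairs

We adapt the dependency graph used for weak acyclicity [9], so that it follows only invented non-null values.

An existential variable is *hard* if it occurs at some attribute with an NNC, and *soft* otherwise. An attribute $R[i]$ is *blank* if it has no NNC and every $R$-atom in a consequent holds a soft variable there. An antecedent atom is *inert* if it holds a relevant variable at a blank attribute.

**Definition 2.** The *invention graph* of $\mathit{IC}$ has the attributes as vertices, and two sets of edges.

- For each universal variable $x$ of an IC that occurs in no inert atom, there is a *copy edge* from each attribute holding $x$ in the antecedent to each attribute holding $x$ in the consequent.
- For each consequent atom, there is a *special edge* from each attribute where it holds a universal variable to each attribute where it holds a hard variable.

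A cycle is *special* if it contains a special edge. An attribute is *unbounded* if it is reachable from a special cycle, and *bounded* otherwise. The *degree* $\deg(\mathit{IC})$ is the number of special edges, counted as ordered pairs, whose target is unbounded. □

The degree is computable in polynomial time, and it is 0 iff all attributes are bounded. A non-conflicting set has no hard variables, and hence no special edges.

**Example 2.** (example 1 cont.) With an NNC on $\mathit{Name}$ only, the set is conflicting. However, $\mathit{Boss}$ is blank, so there is no copy edge and the degree is 0. With an NNC on $\mathit{Boss}$ only, the special edge from $\mathit{Id}$ to $\mathit{Boss}$ and the copy edge back give degree 1. With both NNCs, the degree is 2. □

The next proof follows the idea of the solution-aware chase [10]. The additional work is to show that replacing values by nulls respects $\le_D$.

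**Lemma 1.** For every $\mathit{IC}$, the number of values at bounded attributes in a repair of $D$ is bounded by a polynomial in $|D|$.

*Proof.* Let $D'$ be a repair and $K=D\cap D'$. A *request* $r$ is a consequent atom of an IC together with values for its universal variables. A *witness* for $r$ is a tuple obtained by also giving values to the existential variables. If $r$ has a witness in $D'$, fix one, $B(r)$. Let $A(r)$ be the witness obtained from it by setting the soft variables to *null*. Then $A(r)\sqsubseteq B(r)$, and $A(r)$ satisfies the NNCs.

Let $J$ be the least set that includes $K$ and contains $A(r)$ whenever $r$ comes from a trigger in $J$ and has a witness in $D'$. Call these requests *active*. Every tuple of $J$ is $\sqsubseteq$ some tuple of $D'$, so $J$ is finite. Since irrelevant variables occur only once, each trigger in $J$ agrees on the relevant variables with a trigger in $D'$. It therefore satisfies $\varphi$ or yields an active request. Put

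$$J'=(J\cap D')\cup\{A(r)\mid r\text{ active},\ B(r)\notin J\}.$$

Then $K\subseteq J'\subseteq J$, and every active $r$ has $A(r)$ or $B(r)$ in $J'$. So $J'$ is consistent. An atom of $\Delta(D,J')\setminus\Delta(D,D')$ lies in $J'\setminus(D\cup D')$, so it is some $A(r)$ with $B(r)\notin J$. This $B(r)$ lies in $D'\setminus(D\cup J')$, and $A(r)\sqsubset B(r)$. Hence $J'\le_D D'$, which gives $D'=J'\subseteq J$.

Let $C$ be the set of constants in $D$ and $\mathit{IC}$. We claim that a non-null value at an attribute $p$ in $J$ either is in $C$, or is the value of a hard variable in some $A(r)\in J$, at an attribute with a path of zero or more copy edges to $p$. We use induction on the construction of $J$. The only case to check is a value passed on by a universal variable $x$. If $x$ occurs in no inert atom, the value moves along a copy edge. Otherwise the inert atom is matched in $K$, because every $A(r)$ is null at blank attributes, and the value is in $C$.

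Let the *rank* of a bounded attribute be the largest number of special edges on a walk ending in it. Such a walk cannot repeat a special edge, so ranks are bounded by a constant. Let $n_k$ count the non-null values of $J$ at attributes of rank at most $k$, with $n_{-1}=0$. If a request has a hard variable at such an attribute, its universal values occur in $A(r)$ at attributes of rank below $k$. By the claim,
$$n_k\le|C|+c\,(1+n_{k-1})^a$$
for constants $a,c$ that depend only on $\mathit{IC}$. □

**Theorem 1.** If $\mathit{IC}$ is a set of ICs of the form (1) and NNCs with $\deg(\mathit{IC})=0$, then $\mathit{CQA}(\mathcal Q,\mathit{IC})$ is in $\Pi^p_2$ for every first-order query $\mathcal Q$.

*Proof.* By Lemma 1, repairs have polynomially many tuples. Non-null values that do not occur in $D$, $\mathit{IC}$ or $\mathcal Q[\bar t]$ can be renamed to have short names. To refute $\bar t$, guess a consistent $D'$ of polynomial size that falsifies $\mathcal Q[\bar t]$, and verify that no other consistent $D''$ satisfies $D''\le_D D'$. Every tuple of such a $D''$ is $\sqsubseteq$ a tuple of $D\cup D'$, so this verification is in coNP. □

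The bound is already attained by non-conflicting sets [5, Theorem 3]. The restriction on built-ins was used only for renaming. For non-conflicting sets, the claim in Lemma 1 shows that there is nothing to rename, so the proof also recovers the upper bound of [5] for any polynomial-time built-ins.

## 4 Repairs under Primary and Foreign Keys

**Definition 3.** $\mathit{IC}$ is *key-based* if it consists of the following.

1. For every relation $R$, a primary key on its first $k_R\ge1$ attributes. It is given by NNCs on these attributes and by the ICs $R(\bar x,\bar y)\wedge R(\bar x,\bar y')\to y_i=y_i'$.
2. Any foreign keys $R(\bar x)\to\exists\bar z\,S(x_{i_1},\dots,x_{i_{k_S}},\bar z)$, with no constants and no variable repeated within an atom. Possibly $R=S$.
3. Any further NNCs. □

A non-key attribute is *mandatory* if it has an NNC, and *optional* otherwise. A foreign key is *firm* if none of its referencing attributes $R[i_l]$ is optional. The blank attributes are the optional ones. So the copy edges are the pairs $(R[i_l],S[l])$ of the firm foreign keys. The special edges go from every key attribute to every mandatory attribute of a referenced relation. Therefore

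$$\deg(\mathit{IC})=\sum_{S[i]\text{ mandatory and unbounded}}k_S.\tag{2}$$

A tuple is *admissible* if it satisfies the NNCs, and *lean* if it is null exactly at its optional attributes. The *slot* $\mathit{sl}(t)$ of an admissible tuple is its relation name together with its key value. Let $\mathit{ref}(t)$ be the set of slots to which $t$ points through foreign keys whose referencing values in $t$ are all non-null. We say that $t$ *references* these slots and the tuples in them, and we speak of tuples being *reachable* by references.

A set of admissible tuples is *closed* if it has a tuple in every slot it references. Two tuples *clash* if they share a slot and have different non-null values at some attribute. Thus an instance is consistent iff it is admissible, closed and free of clashes.

For deletion-only repairs, it was observed in [8] that resolving key violations does not affect foreign keys. The following characterization extends that observation to insertions and nulls.

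**Proposition 1.** Let $\mathit{IC}$ be key-based, $D'$ consistent, $K=D\cap D'$ and $I=D'\setminus D$. Let $X$ be the largest set of admissible tuples of $D$ for which $X\cup D'$ is closed. Then $D'$ is a repair of $D$ iff:

- (i) every tuple of $I$ is lean and is the only tuple of $D'$ in its slot;
- (ii) every tuple of $I$ is reachable from $K$ within $D'$;
- (iii) every tuple of $X\setminus K$ clashes with a tuple of $K$.

In particular, repair checking takes polynomial time.

*Proof.* $X$ is computed from the admissible tuples of $D$ by repeatedly discarding a tuple that references a slot filled neither by $D'$ nor by a remaining tuple. So the conditions can be tested in polynomial time.

Suppose that a condition fails. We construct a consistent instance strictly below $D'$. If an inserted tuple shares its slot, remove it. If it is alone in its slot but not lean, set its optional attributes to *null*. If (ii) fails, remove the unreachable tuples. Finally, suppose that $t\in X\setminus K$ clashes with no tuple of $K$. Take $K\cup\{t\}$, and add one tuple of $X\cup D'$ for each slot of $X\cup D'$ that is still empty. The result is closed and has no clashes. Its difference with $D$ is properly included in $\Delta(D,D')$.

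Conversely, assume (i)–(iii), and let $D''\le_D D'$ be consistent. Put $W=(D\setminus K)\cap D''$. An atom $A\in\Delta(D,D'')\setminus\Delta(D,D')$ belongs to $K\setminus D''$ or to $D''\setminus(D\cup I)$, so it is admissible. Its partner $B\sqsupset A$ belongs to $W$ or to $I$. No admissible tuple lies strictly below a lean one, so $B\in W$. Moreover, $\mathit{sl}(A)=\mathit{sl}(B)$.

It follows that every slot filled by $D''$ is filled by $D''\cap(D\cup I)$. Hence $(D''\cap D)\cup D'$ is closed, and $W\subseteq X$. It also follows that every tuple of $K$ is $\sqsubseteq$ a tuple of $D''$. By (iii), a tuple of $W$ would clash with a tuple of $K$, and so with a tuple of $D''$. Thus $W=\emptyset$, no atom $A$ as above exists, and $K\subseteq D''\subseteq D'$. Since $D''$ is closed, (i) and (ii) give $D''=D'$. □

**Corollary 1.** Let $\mathit{IC}$ be key-based.

- (a) If $D$ is admissible and has no clashes, every repair of $D$ includes every consistent subset of $D$.
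- (b) If $M$ is a consistent instance of lean tuples and $D\subseteq M$, then $D$ together with the tuples of $M$ reachable from it is a repair of $D$.

*Proof.* In (a), a consistent subset is included in $X$, and (iii) forces $X=K$. In (b), two lean tuples in one slot would clash, so (i) holds. Condition (ii) is immediate, and (iii) holds because $K=D$. □

**Theorem 2.** If $\mathit{IC}$ is key-based and $\deg(\mathit{IC})\le1$, then $\mathit{CQA}(\mathcal Q,\mathit{IC})$ is in coNP for every first-order query $\mathcal Q$.

The idea is that, in degree 1, a repair consists of a polynomial core and polynomially many chains. A long chain can be shortened without affecting the query or the conditions of Proposition 1.

*Proof.* By Proposition 1, it suffices to show that if some repair falsifies $\mathcal Q[\bar t]$, then one of polynomial size does. For degree 0 this follows from Lemma 1. Assume that the degree is 1.

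*The schema.* By (2), there is exactly one unbounded mandatory attribute, say $R[2]$, and $k_R=1$. Every special cycle uses the edge from $R[1]$ to $R[2]$. So $R$ has no other mandatory attribute, and a path of copy edges leads from $R[2]$ to $R[1]$.

Let $\mathcal T$ consist of $R$ and the relations reachable from it through firm foreign keys. Every unbounded attribute is reachable from $R[2]$, so it belongs to a relation in $\mathcal T$. Conversely, induction along firm foreign keys shows that all key and mandatory attributes in $\mathcal T$ are unbounded. Hence the relations in $\mathcal T\setminus\{R\}$ have no mandatory attributes, and each of their slots has a unique lean tuple.

Write $R\langle a,b\rangle$ for the lean tuple $R(a,b,\mathit{null},\dots,\mathit{null})$. Let $E(a,b)$ be the least set that contains $R\langle a,b\rangle$ and contains the lean tuple of every slot outside $R$ that it references. Its only non-null values are $a$ and $b$. All its tuples are reachable from $R\langle a,b\rangle$. Because of the copy path, one of them references the slot $(R,b)$.

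*The values.* Choose a repair $D'$ falsifying $\mathcal Q[\bar t]$ with as few values as possible, and let $K=D\cap D'$. Let $C$ contain *null*, the constants of $D$ and $\mathcal Q[\bar t]$, and the values of $D'$ in relations outside $\mathcal T$. By Lemma 1, $|C|$ is polynomial. Call the other values of $D'$ *new*. Define a partial function $f$ by $f(a)=b$ iff $R\langle a,b\rangle\in D'\setminus D$. We need three facts.

1. *Every new value is $f^j(u)$ for some $u\in C$ and $j\ge1$.* Follow a reference path from $K$ to a tuple containing the value. Each tuple on the path takes its key from its predecessor. A new value outside the key can only be the $f$-image of the key.
2. *Every tuple with a new value lies in some $E(a,f(a))$.* Such a tuple is inserted and belongs to a relation in $\mathcal T$. If that relation is not $R$, the new value is in the key, so it also occurs in the predecessor on a reference path from $K$. Walking backwards, we must meet an inserted $R$-tuple.
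3. *If $a$ and $f(a)$ are new, then $E(a,f(a))\subseteq D'$.* Every slot involved contains a new value, so $D'$ fills it with an inserted, hence lean, tuple.

*Shortening a chain.* A *segment* is a sequence of $m\ge3$ distinct new values $a_1,\dots,a_m$ with $f(a_i)=a_{i+1}$ for $i<m$, in which each *inner* value $a_2,\dots,a_{m-1}$ has only one $f$-preimage. Put $P_m=\bigcup_{i<m}E(a_i,a_{i+1})$, and let $B$ be the set of tuples of $D'$ without inner values. By facts 2 and 3, $D'=B\cup P_m$.

Regard $P_m$ as a structure with distinguished elements $a_1$, $a_m$ and *null*. Its isomorphism type depends only on $m$. Let $q$ be the quantifier rank of $\mathcal Q$. There are finitely many first-order types of rank $q$ [13, Chapter 3]. So there is a constant $L$ such that each $P_m$ has the same rank-$q$ type as some $P_{m'}$ with $3\le m'\le L$.

Suppose that $m>L$. Build $P_{m'}$ on the sequence $a_1,\dots,a_{m'-1},a_m$, and put $D''=B\cup P_{m'}$. The two parts share only distinguished elements. In the $q$-round Ehrenfeucht–Fraïssé game on $D'$ and $D''$, the duplicator wins by playing the identity outside the segment and a winning strategy inside it. So $D''$ also falsifies $\mathcal Q[\bar t]$.

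We check that $D''$ is a repair. Call a tuple *inner* if it contains an inner value. The tuples of $P_{m'}$ that are not inner come from its first and last copies of $E$. They also belong to $P_m$, and hence to $B$. In both $D'$ and $D''$:

- $R\langle a_1,a_2\rangle$ is the only inner tuple whose slot has no inner value, so it is the only one that $B$ can reference.
- All inner tuples are lean, alone in their slots, and reachable from $R\langle a_1,a_2\rangle$.
- Every referenced slot that contains an inner value is filled.

Moreover, inner tuples reference the same slots without inner values in both instances, since these references come from the first and last copies of $E$. Hence $D''$ is consistent and satisfies (i).

A reference path from $K$ in $D'$ enters the inner tuples only at $R\langle a_1,a_2\rangle$, and leaves them only through one of those common slots. Each such passage can be replaced by one in $D''$, which gives (ii). Finally, (iii) depends only on $K$ and on which slots over the values of $D$ are filled, and neither has changed. So $D''$ is a falsifying repair with fewer values, a contradiction. All segments therefore have length at most $L$.

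*Counting.* If there are $\nu$ new values, the graph of $f$ has at most $|C|+\nu$ pairs. Each new value has a preimage, so at most $|C|$ new values have several. Add these to $C$ to obtain $C'$. Write any remaining new value as $f^j(u)$, with $u\in C'$ and $j$ least. Then $f(u),\dots,f^j(u)$ are distinct and outside $C'$, so they form a segment if $j\ge3$. Thus $j\le L$, and $\nu\le(2L+1)|C|$. □

The bound cannot be lowered for the class as a whole, since CQA is coNP-complete for one key and a conjunctive query [8].

## 5 Undecidable Cases

We now show that every key-based set of degree at least 2 lets repairs define two successor relations on overlapping sets of values. We first encode computations with two such relations. Reserve distinct non-null constants $o,c,d,\bot,\mu_1,\mu_2$.

**Definition 4.** A *board* consists of a finite set $T\subseteq\mathcal U$, a map $\tau:T\to T$, an injection $h:T\to\mathcal U$, and sets $V,Y\subseteq T$, such that:

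- $T\cup h(T)$ contains none of $\mathit{null},\bot,\mu_1,\mu_2$;
- $\tau(V)\subseteq V$, and $h$ is the identity on $V$;
- every element of $T$ is $\tau^j(y)$ for some $y\in Y$ and $j\ge0$.

Its *tracks* are the partial functions $s_1=\tau$ and $s_2=h\tau h^{-1}$, also viewed as binary relations. □

Fix a deterministic Turing machine with unary inputs $n\ge1$ whose sets of accepted and rejected inputs are recursively inseparable [15]. That is, no decidable set includes the first and is disjoint from the second. An *$n$-path* in a binary relation is a path $c=c_0,\dots,c_n=d$ of distinct elements. The next lemma is a variant of the grid encodings used for Trakhtenbrot's theorem [4].

**Lemma 2.** There is a domain-independent sentence $\chi$ over binary predicates $S_1,S_2$ and the constants $o,c,d$ such that:

- (a) if $\chi$ has a model in which $S_1$ has an $n$-path, then $n$ is not rejected;
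- (b) if $n$ is accepted, there is a board whose tracks satisfy $\chi$, with $|V|=n+1$, $|Y|=n+2$, and an $n$-path of $\tau$ inside $V$.

*Proof.* We use the usual presentation of a run by infinite words $w_0,w_1,\dots$ over a finite alphabet $\Gamma$. Here $w_0=\#\,\mathsf s\,\mathsf a^n\,\mathsf b\,\mathsf b\cdots$, where $\mathsf s$ carries the initial state and $\mathsf b$ is the blank. The marker $\#$ occurs exactly at position 0 of each word, and
$$w_{j+1}(i+1)=\delta\big(w_j(i),w_j(i+1),w_j(i+2)\big)$$
for a fixed function $\delta$. A halting configuration repeats forever. A symbol $\mathsf r$ appears iff the machine rejects. Identify $\Gamma$ with a set of integers $\{7,\dots,\ell\}$.

The following notions are first-order definable. A *cell* is an element with an $S_1$-predecessor and no $S_2$-successor. For $1\le i\le\ell+1$, an *$i$-th port* of a cell $x$ is the end of an $S_1$-walk of length $i$ from $x$ that meets no cell after its start. A cell has *label* $\gamma\in\Gamma$ if it has a $\gamma$-th port and no $(\gamma+1)$-th port.

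For cells $x,x'$, let $H(x,x')$ hold if an $S_2$-edge leads from a first port of $x$ to a port of $x'$. Define $N(x,x')$ in the same way with a second port of $x$. Let $\mathit{Link}(x,y)$ hold if an $S_2$-edge leads from a third port of $x$ to $y$. A cell is *initial* if it has no $N$-predecessor. The sentence $\chi$ says:

1. $o$ is a cell, every cell $x$ has exactly one label $\lambda x$, and $H,N$ are commuting total functions on the cells.
2. Every cell $x$ satisfies $\lambda NHx=\delta(\lambda x,\lambda Hx,\lambda HHx)$ and $\lambda x\ne\mathsf r$. If $\lambda x=\#$, then $\lambda Nx=\#$.
3. $o$ is initial, $H$ preserves initial cells, $\lambda o=\#$, $\lambda Ho=\mathsf s$, and $\mathit{Link}(Ho,c)$.
4. Let $x$ be initial with $\lambda x\in\{\mathsf s,\mathsf a\}$. If $\mathit{Link}(x,d)$, then $\lambda Hx=\mathsf b$. If $\mathit{Link}(x,y)$, $y\ne d$ and $S_1(y,y')$, then $\lambda Hx=\mathsf a$ and $\mathit{Link}(Hx,y')$.
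5. If $x$ is initial and $\lambda x=\mathsf b$, then $\lambda Hx=\mathsf b$.

These conditions concern only the constants and the elements incident with $S_1$ or $S_2$, so $\chi$ is domain independent.

(a) Conditions 3–5 give $\mathit{Link}(H^{i+1}o,c_i)$ for $i\le n$, and $\lambda H^io=w_0(i)$ for all $i$. By conditions 1 and 2 and induction on $j$, $\lambda N^jH^io=w_j(i)$. So $\mathsf r$ never appears.

(b) As the machine halts, there is $m\ge n+2$ such that $w_j(i)=w_{\min(j,m)}(\min(i,m))$ for all $i,j$. On $Z=\{0,\dots,m\}^2$, put
$$H(i,j)=(\min(i+1,m),j),\qquad N(i,j)=(i,\min(j+1,m)),\qquad\lambda(i,j)=w_j(i).$$
Identify $Z$ with a set of fresh values, except that $(0,0)$ is $o$. For $z\in Z$, take fresh ports $z^1,\dots,z^{\lambda z}$. Let $A$ be a cyclic list that concatenates the blocks $z,z^1,\dots,z^{\lambda z}$.

Let $T$ be the disjoint union of $A$, $V=\{c_0,\dots,c_n\}$ and $\{u_0,\dots,u_n\}$, where $c_0=c$ and $c_n=d$. The map $\tau$ is the cyclic successor on $A$ and on $V$, and $\tau(u_i)=c_i$. Put $Y=\{o,u_0,\dots,u_n\}$.

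Let $h$ fix $V$ and send $u_i$ to the third port of $(i+1,0)$. Arrange all the other ports in a cyclic list in which, for each $z\in Z$:

- $z^1$ is immediately followed by $(Hz)^4$ or $(Hz)^5$;
- $z^2$ is immediately followed by $(Nz)^6$ or $(Nz)^7$.

This is possible because $H$ and $N$ are at most two-to-one, so the required pairs can be chosen disjoint. Pad the list with fresh values to length $|A|$, without separating a pair. Let $h$ map $A$ onto this list in cyclic order.

The elements with an $s_1$-predecessor are those of $A\cup V$. Among them, exactly those of $Z$ have no $s_2$-successor. So the defined cells, labels, $H$ and $N$ are the intended ones. The initial cells are those with $j=0$, and $(i+1,0)$ is linked exactly to $c_i$ for $i\le n$. Conditions 1–5 follow. □

**Lemma 3.** Let $\mathit{IC}$ be key-based with $\deg(\mathit{IC})\ge2$. There are conjunctive queries with inequalities $S_1(x,y),S_2(x,y)$ and a polynomial $\beta$ such that, for every board, there are instances $D_0\subseteq D\subseteq D'$ with these properties:

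- $D_0$ is consistent, and satisfies $S_1(v,\tau(v))$ for all $v\in V$;
- $D$ is admissible, has no clashes, and has at most $\beta(|V|+|Y|)$ tuples;
- $D'$ is a repair of $D$ in which $S_1,S_2$ define the tracks.

*Proof.* Put $U=T\cup h(T)\cup\{\bot,\mu_1,\mu_2\}$ and $V^+=V\cup\{\bot,\mu_1,\mu_2\}$. We will define an instance $M$ with one lean tuple in every slot over $U$. Its mandatory values will lie in $U$, and in $V^+$ whenever the key is over $V^+$. Any such $M$ is consistent, and so is the set $D_0$ of its tuples with keys over $V^+$.

Let $D$ consist of the tuples of $M$ with keys over $V^+\cup Y\cup h(Y)$. It satisfies a polynomial size bound as required. Let $D'$ be the repair given by Corollary 1(b). It remains to choose the mandatory values and the queries. A value left unspecified, or given by a partial function outside its domain, is $\bot$. Let $\mathcal P$ be the set of unbounded mandatory attributes.

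*Case 1: $|\mathcal P|\ge2$.* For each $p\in\mathcal P$, take a walk that goes twice around a special cycle and then on to $p$. Its last edge is special, and we denote its source by $\mathit{src}(p)$. Let $\pi(p)\in\mathcal P$ be the target of the preceding special edge. A path of copy edges leads from $\pi(p)$ to $\mathit{src}(p)$.

If the map $\pi$ has at least two periodic points, let $p_1,p_2$ be two of them. Otherwise, let $p_1$ be its only periodic point, and $p_2$ any other element of $\mathcal P$. For $j=1,2$, the sequence $\pi(p_j),\pi^2(p_j),\dots$ meets $\{p_1,p_2\}$. Let $p_{\iota(j)}$ be its first member in this set.

We will choose partial functions $g_1,g_2$ that preserve $V$. In $M$, the value at $p_i$ is $g_i$ applied to the value at $\mathit{src}(p_i)$. At every other $p\in\mathcal P$, the value at $\mathit{src}(p)$ is repeated. Let $G_i(x,y)$ say that some tuple has $x$ at $\mathit{src}(p_i)$ and $y\ne\bot$ at $p_i$. Let $X_i$ be the set of values at $\mathit{src}(p_i)$ in $D'$. Then $G_i$ defines in $D'$ the restriction of $g_i$ to $X_i$.

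Values propagate along copy edges because $D'$ is closed. They also propagate from $\mathit{src}(p)$ to $p$ for $p\in\mathcal P\setminus\{p_1,p_2\}$. Hence
$$Y\cup h(Y)\subseteq X_j\quad\text{and}\quad g_{\iota(j)}(X_{\iota(j)})\subseteq X_j\qquad(j=1,2).\tag{3}$$
Up to exchanging the indices, there are three possibilities.

- $\iota(1)=\iota(2)=1$. Take $g_1=\tau$ and $g_2=h$. By (3), $X_1\supseteq T$ and $X_2\supseteq Y\cup\tau(T)=T$. Put $S_1=G_1$ and $S_2(x,y)=\exists uv\,(G_2(u,x)\wedge G_1(u,v)\wedge G_2(v,y))$.
- $\iota(1)=2$ and $\iota(2)=1$. Take $g_1=h$ and $g_2=\tau h^{-1}$. If $u\in X_1\cap T$, then $h(u)\in X_2$ and $\tau(u)\in X_1$. So $X_1\supseteq T$ and $X_2\supseteq h(T)$. Put $S_1(x,y)=\exists u\,(G_1(x,u)\wedge G_2(u,y))$ and $S_2(x,y)=\exists u\,(G_2(x,u)\wedge G_1(u,y))$.
- $\iota(1)=1$ and $\iota(2)=2$. Take $g_i=s_i$. Then $X_1\supseteq T$ and $X_2\supseteq h(T)$. Put $S_i=G_i$.

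In each case $G_i$ defines all of $g_i$ in $D'$, so $S_i$ defines $s_i$. In $D_0$, $G_i$ defines $g_i$ on $V$, which gives the required pairs of $S_1$.

*Case 2: $\mathcal P=\{p\}$.* Let $p$ belong to $R$. By (2), $k_R\ge2$. Every special cycle passes through $p$, so $p$ is the only mandatory attribute of $R$, and a path of copy edges leads from $p$ to the key of $R$. Cut this path at its first return to $R$. The intermediate relations have unbounded key attributes, so they have no mandatory ones.

Composing the firm foreign keys along the path therefore gives the following property. For every $R$-tuple of $D'$, a fixed list of $k_R$ distinct attributes, taken from its key and $p$ and including $p$, holds the key of an $R$-tuple of $D'$.

This list defines an injective map from its attributes onto the key attributes, and it omits exactly one key attribute. As $p$ is not in the image, the orbit of $p$ ends at the omitted attribute. The key attributes outside this orbit are permuted. So we can reorder the key as $(x_1,\dots,x_m,t_1,\dots,t_r)$, with $m\ge1$ and $m+r\ge2$, so that a tuple with this key and value $y$ at $p$ forces a tuple with key
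$$(x_2,\dots,x_m,y,\bar t\,'),\qquad\bar t\,'\text{ a permutation of }\bar t.\tag{4}$$

If $r\ge1$, set $y=s_i(x_m)$ when $t_1=\mu_i$. Let $S_i$ return $(x_m,y)$ from the tuples with $t_1=\mu_i$ and $y\ne\bot$. Starting from a key with $\bar t=(\mu_i,\dots,\mu_i)$, each application of (4) preserves $\bar t$ and replaces $x_m$ by $s_i(x_m)$.

If $r=0$, then $m\ge2$. Set $y=s_i(x_{m-1})$ when $x_m=\mu_i$, and $y=x_{m-1}$ when $x_m\notin\{\mu_1,\mu_2\}$. Let $S_i$ return $(x_{m-1},y)$ from the tuples with $x_m=\mu_i$ and $y\ne\bot$. Two applications of (4) take the last two key values from $(u,\mu_i)$, through $(\mu_i,s_i(u))$, to $(s_i(u),\mu_i)$.

In both subcases $S_i$ returns only pairs of $s_i$. The instance $D$ contains the starting tuples for all elements of $Y$ and $h(Y)$, and these sets generate the domains of $s_1$ and $s_2$. So $S_i$ returns all of $s_i$ in $D'$. The tuples that give $s_1$ on $V$ can be taken in $D_0$. □

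**Theorem 3.** If $\mathit{IC}$ is key-based and $\deg(\mathit{IC})\ge2$, there is a Boolean first-order query $\mathcal Q$ for which $\mathit{CQA}(\mathcal Q,\mathit{IC})$ is undecidable, even on admissible instances without clashes.

*Proof.* Let $\mathcal Q$ be $\neg\chi$, with $S_1,S_2$ replaced by the queries of Lemma 3. Let $F$ be the set of all $n$ for which there is an admissible instance $D$ without clashes such that:

- $|D|\le\beta(2n+3)$;
- $S_1$ has an $n$-path in some consistent subset of $D$;
- some repair of $D$ falsifies $\mathcal Q$.

Up to renamings that fix *null* and the reserved constants, there are finitely many candidates $D$ for each $n$, and they can be listed. So $F$ is decidable if $\mathit{CQA}(\mathcal Q,\mathit{IC})$ is.

Every accepted $n$ is in $F$, by Lemmas 2(b) and 3. Conversely, let $n\in F$. By Corollary 1(a), the falsifying repair includes the consistent subset. Since $S_1$ is monotone, this repair is a model of $\chi$ with an $n$-path. By Lemma 2(a), $n$ is not rejected. Thus $F$ separates the two inseparable sets, and it is undecidable. □

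This query compares only values of NOT NULL attributes, so the result does not depend on how comparisons with *null* are evaluated.

**Corollary 2.** For a key-based set $\mathit{IC}$, the following are equivalent:

1. CQA is decidable for every first-order query.
2. CQA is in coNP for every first-order query.
3. $\deg(\mathit{IC})\le1$. □

If every attribute has an NNC, Definition 1 gives exactly the finite repairs of [2] on null-free instances. So Corollary 2 also classifies primary and foreign keys under the classical semantics with finite repairs, counting every non-key attribute as mandatory.

**Example 3.** (example 2 cont.) If at most one of $\mathit{Boss}$ and $\mathit{Name}$ is declared NOT NULL, CQA is in coNP for every first-order query. If both are, it is undecidable for some query. □

It is natural to ask for a similar criterion for all ICs of the form (1). None is computable, even in degree 1. An IC is *universal* if it has no existential variables.

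**Theorem 4.** It is undecidable, given a set of universal ICs, foreign keys and NNCs of degree 1, whether CQA under that set is decidable for every first-order query.

*Proof.* It is undecidable whether a finite set $\Theta$ of Wang tiles admits a tiling of the plane that is periodic in both directions [11]. Given $\Theta$, take a binary relation $R$ with key $R[1]$, NNCs on both attributes, and a foreign key from $R[2]$ to $R$. Over further binary relations, add
$$R(x,x')\wedge R(y,y')\to S_i(x,y)\vee\bar S_i(x,y)\qquad(i=1,2),$$
$$R(x,x')\wedge R(y,y')\to\bigvee_{\theta\in\Theta}T_\theta(x,y).$$
If $\theta'$ may not stand to the right of $\theta$, add $R(x,x')\wedge T_\theta(x,y)\wedge T_{\theta'}(x',y)\to\mathbf{false}$. If $\theta'$ may not stand above $\theta$, add $R(y,y')\wedge T_\theta(x,y)\wedge T_{\theta'}(x,y')\to\mathbf{false}$. The only special edge goes from $R[1]$ to $R[2]$, and the degree is 1.

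In a consistent instance, a nonempty $R$ contains a cycle, and the tiles on pairs from this cycle give a periodic tiling. So if there is no periodic tiling, the only repair of any instance is obtained by deleting its $R$-tuples. CQA is then decidable for every query.

Suppose there is a tiling with period $k$ in both directions. Take $c=c_0,\dots,c_n=d$ and fresh $a,b$, and put $D_n=\{R(a,b)\}\cup\{S_1(c_i,c_{i+1})\mid i<n\}$. No antecedent mentions $S_1$, so every repair retains these $S_1$-tuples. By Lemma 2(a), no repair satisfies $\chi$ if $n$ is rejected.

If $n$ is accepted, take the board of Lemma 2(b), and define $D'$ as follows. Let $R$ be a single cycle, of length divisible by $k$, that contains the edge $(a,b)$ and all values of the board. Let $S_i$ be $s_i$, and let $\bar S_i$ be its complement on the values of the cycle. Give each pair its tile in the periodic tiling. Then $D'\supseteq D_n$ is consistent and satisfies $\chi$.

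Let $D''\le_{D_n}D'$ be consistent. Every null-free atom of $\Delta(D_n,D'')$ lies in $\Delta(D_n,D')$. So $D''$ includes $D_n$, and its null-free tuples lie in $D'$. The ICs then force the whole cycle, and all other tuples of $D'$, into $D''$. Definition 1 now gives $D''=D'$, so $D'$ is a repair. The consistent answers to $\neg\chi$ on the $D_n$ thus separate accepted from rejected inputs, and CQA is undecidable. □

## 6 Repair Logic Programs

In [5, Theorem 4], repairs are specified by disjunctive programs under an acyclicity condition on the referential ICs. Programs for keys and inclusion dependencies under other repair semantics are given in [14]. For non-conflicting key-based sets, Proposition 1 yields a ground program that needs neither acyclicity nor disjunction.

Let $t,t'$ range over the admissible tuples of $D$. Let $\sigma,\sigma'$ range over the slots of referenced relations formed from non-null values of $D$. These relations have no mandatory attributes, so each $\sigma$ has a unique lean tuple $\hat\sigma$.

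**Definition 5.** The program $\Pi(D,\mathit{IC})$ has the following rules.

1. $\mathit{keep}(t)\leftarrow\mathit{not}\ \mathit{drop}(t)$ and $\mathit{drop}(t)\leftarrow\mathit{not}\ \mathit{keep}(t)$.
2. $\mathit{out}(t)\leftarrow\mathit{keep}(t')$, if $t$ and $t'$ clash.
3. $\mathit{has}(\sigma)\leftarrow\mathit{keep}(t)$, if $\sigma=\mathit{sl}(t)$.
4. $\mathit{ins}(\sigma)\leftarrow\mathit{keep}(t),\mathit{not}\ \mathit{has}(\sigma)$, if $\sigma\in\mathit{ref}(t)$.
5. $\mathit{ins}(\sigma)\leftarrow\mathit{ins}(\sigma'),\mathit{not}\ \mathit{has}(\sigma)$, if $\sigma\in\mathit{ref}(\hat\sigma')$.
6. $\mathit{dead}(\sigma)\leftarrow\mathit{not}\ \mathit{has}(\sigma),\mathit{not}\ \mathit{ins}(\sigma),\bigwedge_{\mathit{sl}(t)=\sigma}\mathit{bad}(t)$.
7. $\mathit{bad}(t)\leftarrow\mathit{dead}(\sigma)$, if $\sigma\in\mathit{ref}(t)$.
8. $\leftarrow\mathit{keep}(t),\mathit{out}(t)$; and $\leftarrow\mathit{ins}(\sigma)$, if $\hat\sigma\in D$.
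9. $\leftarrow\mathit{drop}(t),\mathit{not}\ \mathit{bad}(t),\mathit{not}\ \mathit{out}(t)$. □

**Proposition 2.** For a fixed non-conflicting key-based set $\mathit{IC}$, the program has polynomial size. The map
$$\mathcal M\mapsto\{t\mid\mathit{keep}(t)\in\mathcal M\}\cup\{\hat\sigma\mid\mathit{ins}(\sigma)\in\mathcal M\}$$
is a bijection from its stable models to the repairs of $D$.

*Proof.* There are polynomially many tuples and slots. Rules 1 choose a set $K$ of admissible tuples of $D$. Rules 2–7 are stratified over this choice, so each $K$ extends to exactly one stable model of rules 1–7. By rules 3–5, the associated instance $D'$ is the unique closed extension of $K$ whose added tuples satisfy (i) and (ii) of Proposition 1. Rules 8 say that $D'$ has no clashes and that $D\cap D'=K$. Rules 6 and 7 perform the elimination that computes $X$, so $\mathit{bad}(t)$ holds iff $t\notin X$. Rule 9 is therefore condition (iii). □

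## 7 Conclusions

We have extended the decidability of CQA under null-based repairs from non-conflicting sets of ICs to all sets of degree 0. For key-based sets we have found the exact limit, degree 1, with a coNP bound on the decidable side. With universal ICs added, the limit cannot be computed.

The classification concerns all first-order queries at once, over a single untyped domain. It does not say which individual queries remain decidable in degree 2 or more. Typed attributes, secondary keys and check constraints may also move the frontier, and we leave these cases open.
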